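# Online Dynamic b-Matching with Multi-Hop Routing

Claude

*Autonomous unpublished manuscript*

### Tight Worst-Case Bounds for Hybrid Datacenter Networks

**Abstract.** In online dynamic $b$-matching, a fixed network on $n$ nodes is supplemented by reconfigurable links, at most $b$ per node, and every link change costs $\alpha$. For large $\alpha$, the optimal competitive ratio is known to be $\Theta(b)$ for deterministic algorithms and $\Theta(\log b)$ for randomized ones. These results assume segregated routing: a request uses either one direct link or only the fixed network.

We let every request follow a shortest path in the combined network, where reconfigurable links have length 1. For $3\le b\le n$ and $\alpha\ge\log n$, we prove that the optimal randomized competitive ratio against an oblivious adversary, in the worst case over fixed networks, is
$$\Theta\!\left(\frac{\log n}{\log (b\log n)}\right).$$
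The lower bound holds even if the offline optimum has only one link per node. Hence a constant ratio on all fixed networks requires $b=n^{\Omega(1)}$, and for $b\ge\log^{\Omega(1)}n$, installing one tree forever has asymptotically optimal worst-case ratio. For constant $b$, our algorithm improves on this tree by a factor of $\Theta(\log\log n)$. The lower bound combines locally decodable codes with random graph lifts.

**Keywords:** online algorithms, b-matching, non-segregated routing, dynamic optimality, locally decodable codes

## 1 Introduction

### 1.1 Motivation: Routing over Several Reconfigurable Links

A hybrid datacenter network consists of a wired topology and optical links that can be moved as the traffic changes. Bienkowski, Fuchssteiner, Marcinkowski and Schmid [6] modeled the scheduling of these links as online dynamic $b$-matching. They showed that the problem behaves like paging with a cache of size $b$ at each node. In particular, for large $\alpha$ the competitive ratio does not depend on the size of the network. It even becomes constant if the online algorithm has twice as many ports as the optimum [7].

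In that model, a link helps only its own two endpoints. With ordinary shortest-path routing, it can also carry the traffic of many other pairs. Whether a self-adjusting network with such routing can be *dynamically optimal*, that is, constant-competitive, is a question raised by Avin and Schmid [4]. We answer it for hybrid networks by determining the optimal worst-case ratio.

### 1.2 Problem in a Nutshell

**Input.** The *fixed network* is a connected undirected graph $(V,F)$ with $n$ nodes and positive edge lengths. Its shortest-path distance is denoted by $\ell$. Requests $\sigma_1,\sigma_2,\ldots$ arrive one at a time, and each is a pair of distinct nodes.

**Output and Objective.** An algorithm maintains a *$b$-matching* $M$: a set of node pairs in which each node occurs at most $b$ times. We say that a node has $b$ *ports*. Initially $M$ is empty. The objective is the sum of routing and reconfiguration costs.

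**Costs.** Edges of $M$ have length 1, as in [7]. A request $\{s,t\}$ costs the distance between $s$ and $t$ in $F\cup M$. After serving it, the algorithm may change $M$, paying $\alpha$ for each edge added or removed.

**Online algorithms.** A randomized online algorithm ON is $\rho$-competitive if
$$\mathbf E[\mathrm{cost}(\mathrm{ON},\sigma)]\le \rho\cdot \mathrm{cost}(\mathrm{OPT},\sigma)+\beta$$
for every sequence $\sigma$ fixed in advance. Here OPT is the offline optimum. The term $\beta$ may depend on the network, $b$ and $\alpha$, but not on $\sigma$. Logarithms are binary unless a base is given.

### 1.3 Our Contributions

- **Algorithm (Theorem 1).** For every fixed network, $3\le b\le n$ and $\alpha\ge\log n$, there is a randomized $O(\log n/\log(b\log n))$-competitive algorithm. It uses the same number of ports as OPT and makes no assumption about the demand.
- **Lower bound (Theorem 2).** For all large $n$ and $1\le b\le n$, there is an unweighted fixed network on which every randomized algorithm has ratio $\Omega(\log n/\log(b\log n))$. This holds for every $\alpha\ge1$, and even if OPT has one port per node.

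For constant $b\ge 3$ and $\alpha\ge\log n$, the optimal worst-case ratio is therefore $\Theta(\log n/\log\log n)$. Giving the online algorithm polylogarithmically many additional ports does not change it. We are not aware of an earlier nontrivial upper bound for general demands in this model, or of a lower bound that grows with $n$ when $\alpha$ is large.

### 1.4 Challenges, Technical Novelty, Scope

For the lower bound, we want many successive traffic patterns that one matching serves well, although each pattern surprises the online algorithm. A locally decodable code provides them. The matching is a codeword, and the $i$-th pattern reveals the $i$-th symbol of the message.

The difficulty is that the algorithm need not respect this encoding. It may link arbitrary nodes, prepare auxiliary structures in advance, and traverse our gadgets backwards. We show that after a random lift, these options serve only a vanishing fraction of the possible demands.

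For the upper bound, caching node pairs is not enough, because OPT can keep many more than $bn$ pairs close together. We separate the parts of the fixed network in which balls grow quickly and use them to build fast trees. In the remaining part, one link affects few pairs, so gradient descent can track OPT.

Our results concern the worst case over fixed networks. The hard network is built for the purpose, and we claim no lower bound for a specific topology such as a Clos network. The constants are very large, and we do not claim polynomial running time. For these reasons we report no simulations.

### 1.5 Organization

Section 2 contains the algorithm and Section 3 the lower bound. They are independent and use separate notation. Section 4 discusses related work, and Section 5 lists open questions.

## 2 Algorithm MHA

A request $\{s,t\}$ with $\ell(s,t)<1$ costs every algorithm exactly $\ell(s,t)$, so we ignore such requests. Every other request costs OPT at least 1. A complete $(b-1)$-ary tree on $V$ is a $b$-matching of diameter $O(\log_b n)$, and installing it once is thus $O(\log_b n)$-competitive.

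Let $z=\lfloor(\log n)^{1/25}\rfloor$. If $b>z$, or if $n$ is bounded by a constant, the tree achieves the claimed ratio. We therefore assume that $3\le b\le z$ and that $n$ is large. Set
$$\rho=\frac{\log n}{\log z},\qquad d=\lfloor\log_b z\rfloor,\qquad \tau=\lfloor \alpha/z^{17}\rfloor .$$
Then $d\ge1$, $9d^3\le z$ and $z^{21}\le\rho$. Since $\alpha\ge\log n$, also $\tau\ge1$.

We show that our multi-hop algorithm MHA is $O(\rho)$-competitive. It keeps all nodes within distance $O(\rho d)$ of each other, so the interesting requests are those that cost OPT less than $d$.

### 2.1 Groups and Partners

For $\delta=1,\ldots,d$, let $S_\delta=\lfloor z^{1/\delta}\rfloor$. Note that $S_\delta\ge b$ and $\log S_\delta\ge(\log z)/(2\delta)$.

A *class* is a pair of integers $K=(\delta,r)$ with $1\le r\le\delta\le d$, and $\delta$ is its *level*. We process the classes in order of nondecreasing level. While some $\ell$-ball of radius $r$ contains $S_\delta^{\,r}$ nodes that are not yet in a group, these nodes become a *group* of class $K$. A group has at most $z$ nodes.

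Let $n_K$ be the number of groups of class $K$, and disregard classes with $n_K=0$. Let $U_\delta$ be the union of all groups of level at most $\delta$. By construction, for integers $1\le r\le\delta$,
$$\text{every $\ell$-ball of radius $r$ has fewer than $S_\delta^{\,r}$ nodes outside $U_\delta$.}\tag{1}$$

Fix a $b$-matching $G$. A *route* is a sequence of distinct nodes in which each step $u,v$ is an edge of $G$, of length 1, or a *fixed step*, of length $\ell(u,v)$. No two fixed steps are consecutive. Distances in $F\cup G$ are attained by routes.

- Node $v$ *sees* $u$ if, for some $\delta\le d$, there is a route of length at most $\delta$ from $v$ to $u$ with no node in $U_\delta$ except possibly $v$. Every node sees itself.
- Two distinct nodes are *partners* if, for some $\delta\le d$, they are joined by a route of length at most $\delta$ with no node in $U_\delta$.

Let $P(G)$ be the set of partner pairs. Let $A_K(G)$ be the set of nodes seen by nodes in groups of class $K$.

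**Lemma 1.** *For every $b$-matching $G$:*

1. *Every node sees at most $z^8$ nodes. Hence it has at most $z^8$ partners, and $|A_K(G)|\le z^9n_K$.*
2. *Adding or removing one edge changes $P(G)$ by at most $z^{16}$ pairs and each $A_K(G)$ by at most $2z^8$ nodes.*
3. *Suppose $s$ and $t$ are within distance $\delta\in\{1,\ldots,d\}$ in $F\cup G$ but are not partners. Then each of them lies in $A_K(G)$ for some class $K$ of level at most $\delta$.*

*Proof.* For the first claim, fix $\delta$ and round all step lengths up. A route of length at most $\delta$ has at most $\delta+1$ fixed steps, so its rounded length is at most $3\delta$. By (1) and $b\le S_\delta$, a step of rounded length $r$ has at most $2S_\delta^{\,r}$ possible endpoints outside $U_\delta$. An integer $w\ge1$ has $2^{w-1}$ compositions. The number of nodes reached is therefore at most
$$1+\sum_{w=1}^{3\delta}2^{w-1}(2S_\delta)^w\le(4S_\delta)^{3\delta}\le S_\delta^{7\delta}\le z^7,$$
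where we used $S_\delta\ge3$. Summing over $\delta\le d$ gives the claim.

For the second claim, adding an edge $\{u,v\}$ can only enlarge the sets, and every new witness route uses this edge. A new partner pair thus consists of a node seen by $u$ and a node seen by $v$. A new member of $A_K$ is seen by $u$ or by $v$. Removal is the reverse operation.

For the third claim, a shortest route from $s$ to $t$ must meet $U_\delta$. Its first node in $U_\delta$ sees $s$, and its last one sees $t$. ∎

### 2.2 Algorithm Definition

MHA uses threshold counters in the spirit of [6]. A *cache with parameter $\kappa$* receives a stream of items and counts the arrivals of each item. It *holds* the items whose counter is at least $\tau$. After every $z\kappa\tau$ arrivals, it resets all counters. It therefore holds at most $z\kappa$ items.

**Lemma 2.** *Consider a changing reference set of at most $\kappa$ items, with $I$ insertions in total. Call an arrival a* miss *if its item is in the reference set but is not held. In a stream of $a$ arrivals, at most $a/z+\tau I$ misses occur after the first reset.*

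*Proof.* In a period between resets, each item causes at most $\tau$ misses. A period with $I'$ insertions thus has at most $\tau(\kappa+I')$ misses. Every period except the first follows a complete period of $z\kappa\tau$ arrivals. ∎

The input is divided into *epochs* of $\tau\lfloor n/(8z^3)\rfloor$ requests. MHA maintains three kinds of data, which it updates after serving a request.

**Class caches.** Each class $K$ has a cache with parameter $z^9n_K$, which receives both endpoints of every request. The *weight* $w_j$ of request $j$ is the smallest $\delta$ such that, when the request is served, each endpoint is held by some class cache of level at most $\delta$. If no such $\delta$ exists, then $w_j=d$.

**Node caches.** Each node $v$ has a cache with parameter $z^8$, which receives the requested pairs containing $v$. Node caches start afresh in every epoch. A pair is *pinned* while the caches of both its endpoints hold it.

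**Target matching.** A request is *fresh* if it is among the first $\tau$ requests to its pair in its epoch. Let $g_e$ be the vector that assigns to each pair the total weight of its fresh requests in epoch $e$. Its entries are at most $d\tau$.

Let $\chi(G)$ be the indicator vector of $P(G)$, and let $\mathcal P$ be the convex hull of these vectors over all $b$-matchings. Starting from any $x_1\in\mathcal P$, define
$$x_{e+1}=\Pi_{\mathcal P}(x_e+\eta g_e),\qquad \eta=1/(d^2\tau),$$
where $\Pi_{\mathcal P}$ is the Euclidean projection. At the start of epoch $e$, MHA samples a *target* $b$-matching $G_e$ with $\mathbf E[\chi(G_e)]=x_e$.

The caches, the weights and the vectors $x_e$ are deterministic functions of the input. The next lemma turns these data into one $b$-matching.

### 2.3 Maintaining the Matching

**Lemma 3.** *MHA can maintain a $b$-matching using at most $bn$ edge changes at the start of each epoch, and $O(1)$ further changes whenever an item enters or leaves a cache, with the following guarantee. Conditioned on $G_e$, request $j$ of epoch $e$ has expected cost $O(\rho w_j)$. If $\sigma_j$ is pinned or belongs to $P(G_e)$, its expected cost is $O(\rho)$.*

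The very first request is served before anything is installed. This affects only $\beta$, and we disregard it.

*Proof.* The matching is rebuilt at the start of each epoch, as follows. Loops and repeated edges produced by the construction are omitted, which increases no degree or distance.

**Cores.** For each class $K=(\delta,r)$, select $\lfloor n_K/z\rfloor$ groups uniformly at random and arrange them in a complete $S_\delta^{\,r}$-ary tree, the *core* of $K$. Choose a leader in each selected group, and join the $i$-th node of a group to the leader of its $i$-th child.

The depth is at most $1+2\rho\delta/r$, and crossing one level costs at most $2r+1$. All nodes of the core are thus within distance $O(\rho\delta)$ of its root leader. Every leader still has a free port, and the root leader has two. A given node lies in a core with probability at most $1/z$.

**Clusters.** Let $V'$ be the set of nodes outside the cores, so that $|V'|\ge n/2$. Let $G'$ be the restriction of $G_e$ to $V'$. We partition $V'$ into *clusters* of size between $z^2$ and $2z^3$, such that at most $(b-2)|C|+2$ edges of $G'$ leave each cluster $C$.

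In each component with at least $z^2$ nodes, repeatedly cut a minimal rooted subtree with at least $z^2$ nodes off a rooted spanning tree. Add the final remainder to the last piece. The pieces have at most $(b+1)z^2$ nodes. They are connected, which gives the bound on leaving edges. Smaller components have no leaving edges. We combine them into sets of size between $z^2$ and $2z^2$, and add the leftover components to any cluster.

Wire each cluster $C$ as a complete $(b-1)$-ary tree. Its diameter is $O(d)$, and it has $(b-2)|C|+2\ge z^2$ free ports. Assign the leaving edges of $G'$ to distinct free ports. Then declare $2z$ of the free ports *spare*, chosen uniformly at random. Install each edge of $G'$ that joins two clusters between its two assigned ports, unless one of them is spare.

Call an edge of $G_e$ *lost* if it touches a core or is assigned a spare port. This has probability at most $6/z$. The endpoints of any other edge of $G_e$ are at distance $O(d)$.

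**Spare ports.** These carry three structures.

- *Backbone.* The clusters are joined in a complete $z$-ary tree. The root leader of every nonempty core is joined to the root cluster.
- *Class lists.* For each class $K$, the clusters containing a node held by the cache of $K$ are strung on $\lfloor n_K/z\rfloor+1$ linked lists. One list starts at each leader in the core of $K$, and one starts at the root cluster. The cache holds at most $z^{10}n_K$ nodes. We always insert into a shortest list, so every list has length $O(z^{11})$.
- *Pair lists.* Each pinned pair $\{s,t\}\subseteq V'$ gets two helper clusters, which are joined to each other. One helper is put on a list starting at the cluster of $s$, and the other on a list starting at the cluster of $t$. There are at most $n/(8z^3)$ pinned pairs and at least $n/(4z^3)$ clusters, so all helpers can be distinct. Each cluster heads one such list, of length at most $2z^3\cdot z^9$.

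A cluster needs at most $z+5+4d^2\le2z$ spare ports. An insertion into a list or a deletion from it changes $O(1)$ edges. This proves the bounds on edge changes.

**Distances.** Every node is within distance $O(\rho d)$ of the root cluster. Moreover:

- A node of $V'$ held by a class cache of level at most $\delta$ is within distance $O(z^{11}d+\rho\delta)=O(\rho\delta)$ of the root cluster.
- A pinned pair inside $V'$ is at distance $O(z^{12}d)=O(\rho)$.
- A pair of $P(G_e)$ is at distance $O(d^2)=O(\rho)$, unless one of the at most $d$ edges of $G_e$ on its witness route is lost.

For a given request, an endpoint lies in a core or an edge of the witness route is lost with probability $O(d/z)$. These events contribute $O(\rho d^2/z)=O(\rho)$ to the expected cost. ∎

### 2.4 Competitive Ratio of MHA

Fix an input with $T$ requests. Suppose OPT serves request $j$ at cost $c_j\ge1$ using the matching $G^*_j$, and makes $R$ edge changes in total. Write $C^*=\sum_jc_j+\alpha R$ for its cost, so that $T\le C^*$. We order OPT's changes so that removals precede additions, and hence all intermediate graphs are $b$-matchings. Below, $\beta$ stands for any term that is independent of the input.

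**Lemma 4.** *Let $W^*$ be the total weight of the requests with $\sigma_j\notin P(G_j^*)$. Then $W^*\le O(C^*)+\beta$.*

*Proof.* Give the cache of class $K$ the reference set $A_K(G^*_j)$. By Lemmas 1 and 2, the class caches together have at most $d^2(2T/z+2\tau z^8R)+\beta$ misses.

Consider a request counted in $W^*$. If $c_j>d$, then $w_j\le c_j$. Otherwise, Lemma 1(3) with $\delta=\lceil c_j\rceil$ shows that $w_j\le2c_j$ or that the request causes a miss. Hence
$$W^*\le2\sum_jc_j+d^3\,(2T/z+2\tau z^8R)+\beta\le O(C^*)+\beta.\qquad∎$$

**Lemma 5.** *Let $W$ be the total weight of the requests whose pair is neither pinned nor in $P(G_e)$, where $e$ is the current epoch. Then $\mathbf E[W]\le O(C^*)+\beta$.*

*Proof.* First consider a request that is not fresh, not pinned, and not counted in $W^*$. Give each node cache the reference set of pairs of $P(G_j^*)$ that contain its node. The request is a miss in the cache of one of its endpoints. Since the pair has already arrived $\tau$ times in this epoch, the miss occurs after that cache's first reset in the epoch.

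By Lemma 1 and by Lemma 2, applied to every node and epoch, there are at most $2T/z+2\tau z^{16}R$ such requests. Each has weight at most $d$. Requests that are not fresh therefore contribute at most $W^*+O(C^*)$ to $W$.

Let $y_e=\chi(G_j^*)$, where $j$ is the first request of epoch $e$. The expected contribution of fresh requests is at most
$$\sum_e\langle g_e,\mathbf 1-x_e\rangle=\sum_e\langle g_e,\mathbf 1-y_e\rangle+\sum_e\langle g_e,y_e-x_e\rangle .$$
A request counted in the first sum on the right is counted in $W^*$, unless its pair became a partner pair of OPT during the epoch. This sum is thus at most $W^*+d\tau z^{16}R$.

For the second sum we use the standard analysis of gradient descent [17]. Projection onto $\mathcal P$ does not increase the distance to $y_e$, so
$$\langle g_e,y_e-x_e\rangle\le\frac\eta2\|g_e\|_2^2+\frac{\|x_e-y_e\|_2^2-\|x_{e+1}-y_e\|_2^2}{2\eta}.$$
We have $\sum_e\|g_e\|_2^2\le d^2\tau T$. The entries of $x_{e+1}$ lie in $[0,1]$, and $y_e,y_{e+1}$ are 0/1 vectors, so
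$$\|x_{e+1}-y_{e+1}\|_2^2\le\|x_{e+1}-y_e\|_2^2+\|y_{e+1}-y_e\|_1 .$$
Telescoping and Lemma 1(2) bound the second sum by $T/2+d^2\tau(n^2+z^{16}R)/2$. The claim follows from $d^2\tau z^{16}\le\alpha$ and Lemma 4. ∎

**Theorem 1.** *For every fixed network, $3\le b\le n$ and $\alpha\ge\log n$, there is a randomized $O(\log n/\log(b\log n))$-competitive algorithm.*

*Proof.* It remains to treat $b\le z$ and large $n$, where the stated bound is $\Theta(\rho)$. By Lemma 3, the expected routing cost of MHA is at most $O(\rho)\cdot(T+\mathbf E[W])+\beta$. By Lemma 5, this is at most $O(\rho C^*)+\beta$.

Rebuilding costs at most $\alpha bn$ per epoch. Over a complete epoch, this is $O(z^4\alpha/\tau)=O(z^{21})$ per request. Each request causes $O(d^2)$ cache arrivals, and an item needs $\tau$ arrivals to enter a cache. List updates thus have amortized cost $O(d^2\alpha/\tau)=O(z^{18})$ per request. The total reconfiguration cost is at most $O(\rho T)+\beta$. ∎

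## 3 Lower Bound

**Theorem 2.** *For all sufficiently large $n$ and all $1\le b\le n$, there is an unweighted fixed network with $n$ nodes and maximum degree at most $b\log^{O(1)}n$ with the following property. For every $\alpha\ge1$, every randomized online algorithm with $b$ ports per node has competitive ratio $\Omega(\log n/\log(b\log n))$, even against an offline algorithm with one port per node.*

Let $\lambda=\lfloor\log n\rfloor$, and let $q$ be the smallest power of 7 with $q\ge\lambda^{42}$. Set
$$h=400,\qquad p=q^{-1/14},\qquad\Delta=b^2q^8,\qquad g=\Big\lfloor\frac{\lambda}{15\log\Delta}\Big\rfloor,\qquad D=\Big\lfloor\frac g{12h+2}\Big\rfloor .$$
Note that $\log\Delta=\Theta(\log(b\log n))$. If $D=0$, the theorem only asserts a ratio of $\Omega(1)$. This follows by taking $F$ to be a path and requesting one of its edges repeatedly. We therefore assume $D\ge1$ and prove a lower bound of $\Omega(D)$.

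### 3.1 The Code

We use the following theorem of Grolmusz [14]. There is a constant $c_0>0$ such that, for all large $r$, there are at least $\exp(c_0\log^2r/\log\log r)$ vectors $v_i\in\{0,1\}^r$ with
$$\langle v_i,v_j\rangle\equiv0\pmod 6\iff i=j.$$
Take $r=\lfloor\log_6\sqrt n\rfloor$ and $X=\mathbb Z_6^r$. Since $q=O(r^{42})$, we can fix $q$ such vectors $v_1,\ldots,v_q$. Each is a nonzero 0/1 vector, so it has order 6 in $X$.

Let $\omega\in\mathbb F_q$ have multiplicative order 6. As in matching vector codes [11, 12, 16], a message $\mu\in\mathbb F_q^{\,q}$ is encoded by the function
$$f_\mu(x)=\sum_{j=1}^q\mu_j\,\omega^{\langle v_j,x\rangle},\qquad x\in X.$$
Define $\mathrm{dec}_{i,x}(a_0,\ldots,a_5)=6^{-1}\omega^{-\langle v_i,x\rangle}\sum_{t=0}^5a_t$. The sum $\sum_{t=0}^5\omega^{t\langle v_j,v_i\rangle}$ equals 6 for $j=i$ and 0 otherwise. Hence, for all $i$ and $x$,
$$\mathrm{dec}_{i,x}\big(f_\mu(x),f_\mu(x+v_i),\ldots,f_\mu(x+5v_i)\big)=\mu_i.\tag2$$

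### 3.2 The Network

We first define a bipartite multigraph, the *template*, with two nodes $x^-$ and $x^+$ for each $x\in X$. For every *copy* $\gamma\in[b]$, it has the following edges.

- An *option edge* $o(\gamma,x,a)$ joins $x^-$ and $x^+$, for every $x\in X$ and $a\in\mathbb F_q$.
- A *demand edge* $\mathrm{dem}(\gamma,i,x,c)$ joins $x^-$ and $x^+$, for every $i\in[q]$, $x\in X$ and $c\in\mathbb F_q$.
- For every $i\in[q]$, $x\in X$ and $\mathbf a\in\mathbb F_q^6$, form a list of $6h+1$ edges. It begins with $\mathrm{dem}(\gamma,i,x,\mathrm{dec}_{i,x}(\mathbf a))$. For $t=0,\ldots,5$, it continues with $h$ repetitions of $o(\gamma,x+tv_i,a_t)$. Add a new *connector* edge from the plus end of each listed edge to the minus end of the next. Add a *closing connector* from the plus end of the last edge to the minus end of the first. We call the resulting closed walk of length $12h+2$ a *circuit*.

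Let $N=\lfloor n/(2|X|)\rfloor\ge\sqrt n/3$ and $m=|X|N\in[n/3,n/2]$. We *lift* the template by replacing each node with $N$ nodes, and each edge with a perfect matching between the corresponding node sets. These matchings are independent and uniformly random, except for the closing connectors. A closing connector gets the unique matching for which its circuit lifts to $N$ closed walks of length $12h+2$.

From now on, edges and circuits are lifted ones unless we mention the template. Every connector belongs to exactly one circuit. The $N$ lifts of a template option edge form a *bundle*. Each circuit contains one demand edge and visits six distinct bundles, $h$ times each. The repeated visits ensure that a circuit with one unavailable bundle typically lacks many links, and so cannot serve as a detour around a single missing link.

We add $n-2m$ further nodes to obtain $V$. The fixed network $F$ consists of all connectors, including the closing ones, together with a fixed Hamiltonian path on $V$. Option edges and demand edges are not added to $F$. Let $Y$ be the multigraph of all option edges, all demand edges and all connectors except the closing ones. Both $F$ and $Y$ have maximum degree $O(bq^7)\le\Delta/2$.

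Let $\mathcal D(\gamma,i,c)$ be the set of the $m$ lifts of the edges $\mathrm{dem}(\gamma,i,x,c)$, $x\in X$.

**Observation 1.** *For every $\gamma$ and $\mu$, the bundles of the edges $o(\gamma,x,f_\mu(x))$, $x\in X$, form a 1-matching with $m$ edges. Together with $F$, it connects every pair of $\bigcup_i\mathcal D(\gamma,i,\mu_i)$ within distance $12h+1$.*

Indeed, by (2), each of these demand edges lies on a circuit whose option edges all belong to this matching.

### 3.3 Two Properties of the Lift

The first property says that few edges of $Y$ lie on short cycles, even after an adversary who knows $Y$ adds further edges. We write $Y+H$ for the edge-disjoint union, and regard two parallel edges as a cycle. Let $L=4b\lambda n$.

**Lemma 6.** *With probability $1-o(1)$, the following holds for every graph $H$ on $V$ with at most $L$ edges and maximum degree at most $\Delta/2$. At most $12gL$ edges of $Y$ lie on a cycle of length at most $g$ in $Y+H$.*

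*Proof.* Fix $H$. Number the edges at each node by elements of $[\Delta]$, so that the number of a $Y$-edge depends only on its template edge. A *word* is a start node followed by at most $g$ numbers. It describes at most one walk. There are at most $2n\Delta^g$ words, and we fix an order on them.

Scan the words in this order. Keep a word if it describes a cycle containing a $Y$-edge that lies on no previously kept cycle. If the conclusion fails for $H$, then at least $s=12L$ words are kept.

Now fix a set of $s$ words and trace their walks in order, revealing each $Y$-edge when it is first used. Call the outcome a *success* if every walk is a cycle and reveals a new edge.

Consider first a simplified experiment. Each newly revealed edge gets an independent uniform endpoint among the $N$ candidates, and the experiment fails if the result is inconsistent with being a matching. For a walk to succeed, its last new edge must land within distance $g-1$ of the start node, in the graph formed by $H$ and the edges revealed earlier. There are at most $\Delta^g$ such nodes, and at most $g$ steps at which this can happen. Conditioned on the earlier walks, the probability is at most $g\Delta^g/N$. Success thus has probability at most $(g\Delta^g/N)^s$.

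A consistent outcome with $j\le gs$ revealed edges has probability $N^{-j}$ in the simplified experiment. In the actual lift it has probability at most $(3/N)^j$, because $N(N-1)\cdots(N-k+1)\ge(N/3)^k$ for all $k\le N$. The actual success probability is therefore at most $(3^gg\Delta^g/N)^s$.

As $s\ge n$, there are at most $(6\Delta^g)^s$ sets of $s$ words. Since $\Delta^{3g}\le n^{1/5}$, the conclusion fails for $H$ with probability at most
$$\big(6\cdot3^g g\,\Delta^{2g}/N\big)^s\le(\Delta^{3g}/N)^s\le n^{-s/4}=n^{-3L}.$$
A union bound over the at most $n^{2L}$ graphs $H$ completes the proof. ∎

**Lemma 7.** *With probability $1-o(1)$, the following holds for every bundle and every set of $t\le pN$ circuits through it. At least $2t$ edges of the bundle are visited exactly once in total by these circuits.*

*Proof.* Condition on all option and demand edges, and identify a circuit by its template circuit and its demand edge. Each bundle is visited by $6q^6N$ circuits.

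Fix a bundle and $t$ circuits through it, and reveal their $ht$ visits to the bundle one at a time. In the template, every visit is entered through its own connector, whose matching is uniform and independent. Each revealed visit is therefore uniform among at least $N-t\ge N/2$ edges of the bundle. It repeats an already visited edge with probability at most $2ht/N$.

If there are fewer than $ht/4$ repeats, then at least $ht/2\ge2t$ edges are visited exactly once. The probability that some set of $t$ circuits through the bundle has at least $ht/4$ repeats is at most
$$\Big(\frac{18q^6N}{t}\Big)^t\,2^{ht}\Big(\frac{2ht}N\Big)^{ht/4}=\Big(O(q^6)\cdot(t/N)^{99}\Big)^t\le(t/N)^{14t}.$$
The last step uses $(t/N)^{85}\le q^{-6-1/14}$. The sum over $1\le t\le pN$ is $O(N^{-14})=O(n^{-7})$, and there are at most $n^3$ bundles. ∎

We fix a lift that has both properties. It does not depend on $\alpha$.

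### 3.4 Few Links Serve Few Demands

**Lemma 8.** *Let $H$ be any graph on $V$ with at most $3b\lambda n$ edges and maximum degree at most $b^2q$, and let $i\in[q]$. Among the $bqm$ demand edges in $\bigcup_{\gamma,c}\mathcal D(\gamma,i,c)$, only an $O(1/\lambda)$ fraction have their endpoints within distance $D$ in $F\cup H$.*

*Proof.* Let $H'$ be $H$ together with the Hamiltonian path. Let $E$ be the set of $Y$-edges that lie on cycles of length at most $g$ in $Y+H'$. By Lemma 6, $|E|=O(b\lambda^2m)$.

Call one of the $bqm$ demand edges *served* if its endpoints are within distance $D$. For each served edge $e$, fix a simple path of at most $D$ connectors and $H'$-edges between its endpoints. Let $Q_e$ be the set of circuits whose closing connector lies on this path. Then $|Q_e|\le D$.

Add the edge $e$, the path and the circuits of $Q_e$ modulo 2, counting every traversal. The closing connectors cancel. What remains is a subgraph of $Y+H'$ with even degrees and at most $1+D(12h+1)\le g$ edges. Such a subgraph is a union of cycles, so all its $Y$-edges belong to $E$. The path contains no option or demand edges. We conclude:

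- **(a)** The edge $e$ belongs to $E$ or lies on a circuit of $Q_e$.
- **(b)** Every option edge visited exactly once in total by the circuits of $Q_e$ belongs to $E$.

Call a bundle $B$ *light* if $|E\cap B|\le pN$, and *heavy* otherwise.

**Light bundles.** We claim that at most $|E\cap B|/2$ circuits of $\bigcup_eQ_e$ pass through a light bundle $B$. Suppose not, and take a minimal family of sets $Q_e$ whose union contains $t>|E\cap B|/2$ circuits through $B$. By minimality,
$$t\le|E\cap B|/2+D\le pN.$$
By Lemma 7, these circuits visit at least $2t>|E\cap B|$ edges of $B$ exactly once. Each such edge is visited exactly once by some set $Q_e$ of the family, so it lies in $E$ by (b). This is a contradiction.

Summing over the bundles, at most $|E|/2$ circuits of $\bigcup_eQ_e$ visit a light bundle. Each contains one demand edge. By (a), all but $3|E|/2$ served edges therefore lie on a circuit whose six bundles are heavy. The exceptions form an $O(\lambda^2/q)$ fraction of the $bqm$ demand edges.

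**Heavy bundles.** There are at most $|E|/(pN)=O(b|X|\lambda^2q^{1/14})$ heavy bundles. Call $(\gamma,x)$ *rich* if the bundle of $o(\gamma,x,a)$ is heavy for more than $q^{1/7}$ values $a$. The fraction of rich pairs is $O(\lambda^2q^{-1/14})=O(1/\lambda)$.

Hence, for all but an $O(1/\lambda)$ fraction of the pairs $(\gamma,x)$, none of the six pairs $(\gamma,x+tv_i)$ is rich. For such a pair, at most $q^{6/7}$ vectors $\mathbf a$ give six heavy bundles, and they decode to at most $q^{6/7}$ of the $q$ values $c$.

Altogether, the served fraction is $O(\lambda^2/q+1/\lambda+q^{-1/7})=O(1/\lambda)$. ∎

### 3.5 The Request Sequence

*Proof of Theorem 2.* The input consists of independent *phases*. In each phase, we draw $\gamma\in[b]$ and $\mu\in\mathbb F_q^{\,q}$ uniformly. The phase has $q$ *stages*. Stage $i$ consists of $T=\lceil\alpha m/q\rceil$ independent uniform requests from $\mathcal D(\gamma,i,\mu_i)$. Formally, we number each demand set by $[m]$ and draw the request indices independently of $\gamma$ and $\mu$.

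An offline algorithm installs the matching of Observation 1 before each phase. Apart from the very first request, it pays at most
$$2\alpha m+(12h+1)\,qT=O(\alpha m)$$
per phase. We show that every deterministic online algorithm pays at least $\alpha mD/4$ per phase in expectation, conditioned on any history. The theorem then follows by averaging over the coins of a randomized algorithm and letting the number of phases grow.

Attribute each reconfiguration to the stage of the request preceding it. A matching $M$ is *good* for stage $i$ if at least half of the pairs of $\mathcal D(\gamma,i,\mu_i)$ are within distance $D$ in $F\cup M$. Stage $i$ is *lucky* if all of the following hold:

1. The algorithm adds at most $\lambda m$ edges in the earlier stages of the phase.
2. It adds at most $\lambda m/q$ edges in stage $i$.
3. It serves some request of stage $i$ with a good matching.

We claim that stage $i$ is lucky with probability $O(1/\lambda)$. Fix $\mu_1,\ldots,\mu_{i-1}$ and all request indices. The run up to the end of stage $i$ is then determined by the uniformly random pair $(\gamma,\mu_i)$, and the run before stage $i$ depends on $\gamma$ alone.

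For each pair $(\gamma,\mu_i)$ that makes the stage lucky, take a good matching from condition 3. Let $H$ be the union of these at most $bq$ matchings. Its maximum degree is at most $b^2q$. Each of its edges was present at the start of the phase, or is counted in condition 1 or 2. So $H$ has at most
$$bn/2+b\cdot\lambda m+bq\cdot\lambda m/q\le3b\lambda n$$
edges. Each lucky pair contributes at least $m/2$ demand edges whose endpoints are within distance $D$ in $F\cup H$. Lemma 8 now gives the claim.

Suppose the algorithm adds more than $\lambda m$ edges in the phase with probability at least $1/4$. Then its expected cost is at least $\alpha\lambda m/4\ge\alpha mD/4$, and we are done.

Otherwise, condition 1 holds in each stage with probability at least $3/4$. Let $p_2$ and $p_3$ be the probabilities that conditions 2 and 3 fail in stage $i$. By the claim, $p_2+p_3\ge1/2$ for large $n$.

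The index of a request is independent of $\gamma$, $\mu$ and the matching that serves it. So a request served by a matching that is not good has conditional expected cost at least $D/2$. For each request of the stage, the matching is not good with probability at least $p_3$. The expected cost of stage $i$ is therefore at least
$$p_2\cdot\frac{\alpha\lambda m}q+p_3\cdot\frac{TD}2\ \ge\ (p_2+p_3)\,\frac{\alpha mD}{2q}\ \ge\ \frac{\alpha mD}{4q}.$$
Summing over the $q$ stages completes the proof. ∎

The proof is unchanged if the algorithm is told $\gamma$ and $\mu_i$ at the start of stage $i$. Thus the bound also holds for algorithms that always know the current traffic matrix exactly.

## 4 Related Work

The closest results concern segregated routing. Bienkowski et al. [6] gave a deterministic $O((1+\ell_{\max}/\alpha)\,b)$-competitive algorithm, where $\ell_{\max}$ is the diameter of the fixed network, and a lower bound of $b$. Bienkowski, Fuchssteiner and Schmid [7] reduced the dependence on $b$ to $\Theta(\log b)$ by randomization and analyzed port augmentation. The uniform case is closely related to the connection caching problem of Cohen, Kaplan and Zwick [8]. Sadeh and Kaplan [15] showed that the ratio must depend on $n$ if the cached links have to be assigned to individual switches. Their routes are single links, and their dependence on $n$ disappears when the number of switches is doubled.

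Multi-hop self-adjusting networks were proposed as a subject for competitive analysis in [4]. The matching model of [3] includes the shortest-path and per-edge costs used here. ReNets [5] are statically optimal for sparse demands, and our helper clusters adapt their helper nodes. Avin, van Duijn and Schmid [2] proved a logarithmic lower bound when the network is required to be a line. Foerster, Pacut and Schmid [13] studied the offline complexity of non-segregated routing in hybrid networks.

Several of our tools come from other areas. The code of Section 3.1 is a standard matching vector code [11, 12, 16] over Grolmusz's set system [14]. Random lifts were studied by Amit and Linial [1]. Encoding constraints by short paths is a known technique for proving offline hardness of network design [10], and so is using large girth to exclude unintended paths [9]. There, the available edges are part of the instance. Here the algorithm may add any edge, which is what Lemmas 6 and 8 address. The analysis of gradient descent against a moving comparator is due to Zinkevich [17].

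## 5 Conclusion

For $3\le b\le n$ and $\alpha\ge\log n$, online dynamic $b$-matching with multi-hop routing has worst-case randomized competitive ratio $\Theta(\log n/\log(b\log n))$. The size-independent guarantees known for segregated routing therefore do not extend to general hybrid networks with shortest-path routing, even with polylogarithmic port augmentation.

Three questions remain open. The first is the optimal ratio for particular fixed networks, or when there is no fixed network at all. The second is the deterministic ratio for $b=\log^{o(1)}n$, which lies between our lower bound and $O(\log_b n)$. The third is whether Theorem 1 can be achieved in polynomial time.
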